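# Interleaved Manifold Control of Integrator Chains: One Memoryless Feedback Is Nearly Time-Optimal for All Constant Symmetric Input Limits Above a Known Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a preset accuracy can be reached by a controller that sees only the current tracking errors and does not know the input limits. For a chain of $n\ge2$ integrators and any $\eta,\tau>0$, one smooth memoryless feedback is constructed that settles within $(1+\eta)T^*+\tau$, where $T^*$ is the minimum time for the actual limit. This holds from every initial state and for every constant symmetric limit above a known floor. Without a limit, the same feedback settles in the fixed time $\tau$. Uncertain gains and disturbances with known envelopes, and asymmetric time-varying limits, cost only a constant factor if the net control authority stays above the floor and varies within a known ratio $\gamma$. This factor is at least of order $\gamma^{1/4}$ for every deterministic causal controller. For continuous memoryless feedback at order two, its best value has exact order $\sqrt\gamma$. In contrast, the linear and fixed-time single-manifold controllers of Mu et al. need at least the order of the square of the minimum time from large initial offsets at order two. From order three on they can fail to settle, even on an exponentially stable linear plant.

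## 1 Introduction

### 1.1 Motivation

The fully actuated manifold constraint control (FAMCC) of Mu, Hua, Li, Chen and Wei [1] reaches a preset accuracy in fixed time when the actuator is strong enough. Its flexible constraint is computed from the errors, without reading the input limits. Under saturation, however, the recovery time is counted from the instant $T_e$ at which saturation ends, and $T_e$ is not estimated. How far this guarantee can be improved depends on three issues.

#### 1.1.1 Knowledge of the limits

$\mathcal{L}imit$1: Saturation-driven designs adjust a performance boundary using the limit or the saturation mismatch [2]–[4]. $\mathcal{L}imit$2: Nested saturations [5] need only a lower bound on the limit. Their command is bounded, so they cannot exploit an arbitrarily strong actuator. $\mathcal{L}imit$3: Error-driven designs such as [1] issue large commands and accept whatever the actuator delivers.

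#### 1.1.2 Speed of convergence

$\mathcal{S}peed$1: Fixed-time convergence [6] cannot hold globally with a bounded input; see the review [7]. Recent results with a known bound are accordingly semi-global [8], or revert to a state-dependent time [9]. $\mathcal{S}peed$2: Nearly time-optimal feedback exists when the system and its input set are known [10].

#### 1.1.3 Feedback form

$\mathcal{F}orm$1: A controller with memory can identify a constant limit. At order two it can also store the last extremum of the error, as in [11]. $\mathcal{F}orm$2: A saturated linear feedback cannot globally stabilize three or more integrators [12], [13]. $\mathcal{F}orm$3: A nonlinear static feedback can stabilize several plants by interleaving regions designed for each of them [14].

To our knowledge, no earlier memoryless feedback is nearly time-optimal over an unbounded range of unknown limits.

### 1.2 Contributions

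1. **An unknown level is almost free.** For integrator chains with constant symmetric limits above a known floor, one smooth static law settles within $(1+\eta)T^*+\tau$. No factor below one is possible. With known uncertainty envelopes and a known authority ratio $\gamma$, the factor depends only on $n$ and $\gamma$ (Theorem 1). A differentiator gives an output feedback version for bounded initial states and bounded authority (Theorem 2).

2. **Variation of the level is not free.** Every deterministic causal controller loses a factor of order at least $\gamma^{1/4}$. If the variation is unrestricted, every continuous static fixed-time law can be driven to infinity (Theorem 3). At order two, the best factor for continuous static laws lies between $\sqrt\gamma/4$ and $18\sqrt\gamma$ (Corollary 1).

3. **The linear and fixed-time manifolds of [1] cannot attain these bounds.** At order two, a manifold of growth exponent $q\ge1$ needs time $\Omega(R^{3/2-1/(2q)})$ from offset $R$, against the optimum $2\sqrt R$ (Theorem 4). At every higher order, saturation can recur forever on a stable linear plant satisfying the assumptions of [1] (Theorem 5).

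The nested sets used below follow Korobov's controllability function [15] and implicit Lyapunov functions [16]. The recursion in Appendix A resembles high-order barrier functions [17]. The output feedback step is the usual high-gain argument [18], and Theorem 5 extends the obstruction of [12], [13]. The new ingredient is a hierarchy of thin stripes that carry strong actuators along and let weak ones pass.

## 2 Problem Formulation

### 2.1 Notation

Let $n\ge2$, let $e_1,\dots,e_n$ be the standard basis, and put $NZ=(z_2,\dots,z_n,0)^T$. Define
$$H=\operatorname{diag}(n,\dots,1),\qquad D_T=\operatorname{diag}(T^n,\dots,T).$$
Then $D_T^{-1}ND_T=N/T$ and $D_T^{-1}e_n=e_n/T$.

Let $T_A^*(Z)$ be the minimum time needed to steer $\dot Z=NZ+e_nw$ to the origin with $|w|\le A$, and set $T^*_\infty=0$. The function $T_1^*$ is continuous, and $T_A^*(Z)=T_1^*(Z/A)$. With $C_*=\{T_1^*\le1\}$, scaling gives $\{T_A^*\le T\}=AD_TC_*$.

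### 2.2 Constraint body

Let $C$ be compact and convex, with $0$ in its interior and gauge $|\cdot|_C$. A *normal* at $\zeta\in\partial C$ is a vector $\nu\ne0$ such that $\nu\cdot\zeta=\max_{Z\in C}\nu\cdot Z$. The directional derivative of the gauge at $\zeta$ along $f$ is the maximum of $\nu\cdot f$ over normals with $\nu\cdot\zeta=1$.

Let $\Sigma_\pm$ be the closure of the set of boundary points that have a normal with $\mp\nu_n>0$.

**Definition 1.** The set $C$ is a *$\gamma$-body* if:

- (C1) $\nu\cdot H\zeta>0$ for every $\zeta\in\partial C$ and every normal $\nu$ at $\zeta$;
- (C2) $\nu\cdot(N+H)\zeta<|\nu_n|$ for the same pairs;
- (C3) $bD_T\Sigma_+\cap\Sigma_-=\emptyset$ for all $T>0$ and $b\in[1/\gamma,\gamma]$.

By (C1), the function $T\mapsto|D_TZ|_C$ is strictly increasing for $Z\neq0$.

### 2.3 System

The plant is the fully actuated error system of [1]:
$$\dot Z=NZ+e_nw,\qquad w=Gu+F,\qquad u=\min\{\bar u(t),\max\{\underline u(t),v\}\}.\tag{1}$$
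Here $v$ is the command and $\underline u<0<\bar u$. The signals $G,F,\underline u,\bar u$ are unknown and need only be measurable along solutions. All absolutely continuous solutions are admitted.

**Assumption 1.** A continuous function $\Lambda\ge1$ is known such that $1/\Lambda(Z)\le G\le\Lambda(Z)$ and $|F|\le\Lambda(Z)$.

**Assumption 2.** For a known $\gamma\ge1$ and an unknown constant $A\in[1,\infty]$, called the *authority*,
$$A\le G\bar u+F\le\gamma A,\qquad A\le-G\underline u-F\le\gamma A.$$
The value $A=\infty$ means that there are no input limits.

**Remark 1.** Any known positive floor for $A$ can be scaled to one. The case $\gamma=1$ includes $F=0$ with a constant gain and a constant symmetric limit. If $G\bar u,-G\underline u\in[2A,3A]$ and $|F|\le A$, then $\gamma=4$ works. Assumption 2 replaces the input-to-state stability assumption of [1], which by itself does not make tracking feasible.

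Fix $\epsilon,\tau>0$. The *settling time* is
$$t_\epsilon=\inf\{t\ge0:\|Z(t')\|\le\epsilon\text{ for all }t'\ge t\}.$$

***Objective:*** Find a controller such that
$$t_\epsilon\le c\,T_A^*(Z(0))+\tau\tag{2}$$
for all $A\in[1,\infty]$, all plants satisfying Assumptions 1 and 2, and all initial states. Such a controller is called *$c$-competitive*.

Necessarily $c\ge1$. Indeed, on the pure chain with limits $\pm1$, every controller has $t_\epsilon\ge T_1^*(Z(0))-\max_{\|Z\|\le\epsilon}T_1^*(Z)$.

### 2.4 Single-manifold controllers

The longitudinal FAMCC uses $s_1=z_1$, $s_{i+1}=\dot s_i-h_{mi}(s_i)$ and $s=s_n$. For $t\ge T_s$ and $|s|\ge\epsilon_y$, its state feedback is
$$v=-k_u\Gamma\!\left(\frac{s}{|s|+\rho_e}\right),\tag{3}$$
where the constants are positive and $\Gamma:(-1,1)\to\mathbb R$ is odd, increasing and onto. With limits $\pm1$, this gives $u=-\operatorname{sign}s$ for large $|s|$.

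**Assumption 3** (Theorems 4 and 5 only). As $|s|\to\infty$,
$$h_{mi}(s)\sim-\beta_i|s|^{q_i}\operatorname{sign}s,\qquad h_{mi}^{(l)}(s)=O(|s|^{q_i-l})\quad(1\le l\le n-1-i),$$
where $\beta_i>0$ and $q_i\ge1$.

This covers the linear, variable-exponent fixed-time and recursive fixed-time designs of [1]. It does not cover the lateral finite-time design.

## 3 Algorithm Architecture

The construction has four steps: choosing margins, nesting copies of a body, interleaving manifolds, and defining the controller.

The mechanism is as follows. Take a hypersurface that the state follows when $w\approx b>0$, and command full positive input in a thin stripe around it. A plant with authority above $b$ cannot fall through the stripe, so a dense family of such stripes raises $z_n$ at a rate of at least about $b$. A much weaker plant crosses the stripes and spends almost no time in them. Stripes for higher levels are made thinner and given priority. Each plant then follows the stripes designed for its own level.

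### 3.1 Step A: Margins

Fix a $\gamma$-body $C$ and a number $c$ with $C_*\subset D_cC$, as provided by Lemma 1. Normalize normals by $\nu\cdot\zeta=1$, so that the pairs $(\zeta,\nu)$ form a compact set.

If $bD_T$ maps one boundary point to another and $b$ lies in a compact subset of $(0,\infty)$, then $T$ also lies in such a subset. By compactness, there are therefore $\lambda>1$ and compact neighborhoods $\hat\Sigma_\pm$ of $\Sigma_\pm$ in $\partial C$ such that
$$\nu\cdot(N+H)\zeta<\lambda^{-5}|\nu_n|,\tag{4}$$
$$bD_T\hat\Sigma_+\cap\hat\Sigma_-=\emptyset\quad\text{for }T>0,\ (\gamma\lambda^6)^{-1}\le b\le\gamma\lambda^6.\tag{5}$$

Choose $m>\max\{n,\max\nu\cdot H\zeta\}$. Put $\kappa=(\min\nu\cdot H\zeta)/m$ and $P=\kappa(mI-H)$. Then
$$0<\nu\cdot P\zeta\le\nu\cdot H\zeta.\tag{6}$$
Choose $\tau_0\in(0,\kappa\tau/2]$ so that $C_0=D_{\tau_0}C$ lies in the ball of radius $\epsilon/2$.

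### 3.2 Step B: Nested bodies

For $A\in[1,\infty]$, let $r_A=\tau_0(1-A^{-1/m})/\kappa$ and define
$$(T(r),a(r))=\begin{cases}\big(\tau_0-\kappa r,\ \tau_0^m(\tau_0-\kappa r)^{-m}\big),&r<r_A,\\ \big(\tau_0A^{-1/m}+r-r_A,\ A\big),&r\ge r_A,\ A<\infty.\end{cases}$$
Put $L_A(r)=a(r)D_{T(r)}$. The matrix $L_A'L_A^{-1}$ equals $P/T(r)$ on the first branch and $H/T(r)$ on the second.

By (6) and $m>n$, the function $r\mapsto|L_A(r)^{-1}Z|_C$ decreases strictly from $\infty$ to $0$ when $Z\ne0$. Let $W_A(Z)$ be the value of $r$ at which it equals one, and set $W_A(0)=-\infty$. Then $\{W_A\le r\}=L_A(r)C$. In particular, $\{W_A\le0\}=C_0$.

Define $B(Z)=a(W_\infty(Z))$ using the first branch, with $B(0)=0$. This function is continuous, and for every $A$ and $Z\neq0$,
$$a(W_A(Z))=\min\{A,B(Z)\},\qquad W_A(Z)\le cT_A^*(Z)+\tau/2.\tag{7}$$
The equality holds because the families for $A$ and $\infty$ agree up to $r_A$. For the inequality, note that $r_A\le\tau/2$. If $r=W_A(Z)>r_A$, then $Z\in AD_{cT_A^*(Z)}C$ gives $r-r_A\le T(r)\le cT_A^*(Z)$.

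Finally, put
$$M=\Lambda(\Lambda+\lambda B),\qquad \bar w=\Lambda(M+3).$$
Let $\bar h$ be the function of Lemma 2. It depends only on the objects defined so far.

### 3.3 Step C: Interleaved manifolds

***Step C1: Required directions.*** Define the closed sets
$$E_\pm=\{(Z,a):1\le a\le B(Z),\ Z\in aD_T\hat\Sigma_\pm\text{ for some }T>0\}.$$
If $(Z,a)\in E_+$ and $(Z,a')\in E_-$, then
$$\max\{a/a',a'/a\}>\gamma\lambda^6\quad\text{and}\quad NZ\ne0.\tag{8}$$
The first assertion follows from (5). If $NZ=0$, the two corresponding boundary points lie on the same half of the $z_1$-axis. They then coincide, contrary to (5).

For integers $j\ge0$ and signs $\sigma$, let $E_{j,\sigma}$ be the set of $Z$ such that $(Z,a)\in E_\sigma$ for some $a\in[\lambda^j,\lambda^{j+1}]$. These sets are closed. They form a locally finite family, because $B\ge\lambda^j$ on $E_{j,\sigma}$.

***Step C2: Patches.*** A *label* is a triple $\alpha=(Z^\alpha,j_\alpha,\sigma_\alpha)$ with $Z^\alpha\in E_{j_\alpha,\sigma_\alpha}$. Two labels $\alpha,\beta$ are *incompatible* if their signs differ and
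$$\lambda^{|j_\alpha-j_\beta|}<\gamma\lambda^5,\quad\text{or}\quad NZ^\alpha=0,\quad\text{or}\quad NZ^\beta=0.$$
The centers of the labels incompatible with $\alpha$ form a closed set. By (8), this set does not contain $Z^\alpha$. Choose $\rho_\alpha\in(0,1]$ so that:

- $\rho_\alpha$ is less than one third of the distance from $Z^\alpha$ to that set;
- any two values of $B$ on the closed ball $U_\alpha$ with center $Z^\alpha$ and radius $\rho_\alpha$ have ratio at most $\lambda$;
- if $NZ^\alpha\ne0$, then for a chosen $i<n$ with $z^\alpha_{i+1}\ne0$, one has $z_{i+1}/z^\alpha_{i+1}\in[1/\lambda,\lambda]$ on the concentric ball of radius $3\rho_\alpha$.

When $NZ^\alpha\neq0$, define the linear *phase*
$$\phi_\alpha(Z)=\sigma_\alpha z_n-\lambda^{j_\alpha-2}z_i/z^\alpha_{i+1}.$$
Along (1), within the ball of radius $3\rho_\alpha$,
$$\lambda^{j_\alpha-3}\le\sigma_\alpha w-\dot\phi_\alpha\le\lambda^{j_\alpha-1}.\tag{9}$$

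For each $(j,\sigma)$ and each integer $l\ge0$, cover the compact set $E_{j,\sigma}\cap\{l\le\|Z\|\le l+1\}$ by finitely many open balls of radius $\rho_\alpha/2$. Use labels of type $(j,\sigma)$ centered in that set, and retain only these labels. The retained family is locally finite.

Write $\beta\succ\alpha$ if the signs differ, $U_\alpha\cap U_\beta\ne\emptyset$, and $j_\beta>j_\alpha$. Incompatible labels have disjoint balls. Hence, if two balls of opposite signs meet, both labels have phases and one of them dominates the other. Moreover,
$$\beta\succ\alpha\implies\lambda^{j_\beta}\ge\gamma\lambda^{j_\alpha+5}.\tag{10}$$

***Step C3: Stripes.*** Choose $0<h_\alpha\le\min_{U_\alpha}\bar h$ with the following property. A trajectory with $|w|\le\bar w(Z)$ that starts within $\rho_\alpha/2$ of $Z^\alpha$ has, over time $h_\alpha$, path length less than $\rho_\alpha/2$ and less than $\rho_\beta$ for every $\beta\succ\alpha$.

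For a label with a phase, put
$$p_\alpha=\tfrac12(\lambda^{j_\alpha-3}-\lambda^{j_\alpha-4})h_\alpha,\qquad g_\alpha=\lambda^{j_\alpha}-\lambda^{j_\alpha-1}.$$
Let $K_\alpha$ bound $|\dot\phi_\alpha|$ and all $|\dot\phi_\beta|$ with $\beta\succ\alpha$, for $Z\in U_\alpha$ and $|w|\le\bar w(Z)$. Choose half-widths $d_\alpha\in(0,p_\alpha/4]$ such that
$$(g_\alpha+K_\alpha)\sum_{\beta\succ\alpha}\frac{4d_\beta}{g_\alpha}\Big(\frac{K_\alpha t}{p_\beta}+2\Big)\le g_\alpha t+d_\alpha\qquad\text{for all }t\ge0.\tag{11}$$
This can be done in order of increasing $j$. Each sum is finite, so give each of its terms an equal share of the right side. A given $d_\beta$ then faces finitely many positive upper bounds, which involve only half-widths already chosen.

Define
$$S_\alpha=\{Z\in U_\alpha:\operatorname{dist}(\phi_\alpha(Z),p_\alpha\mathbb Z)\le d_\alpha\},$$
$$O_\alpha=\{Z:\|Z-Z^\alpha\|<2\rho_\alpha,\ \operatorname{dist}(\phi_\alpha(Z),p_\alpha\mathbb Z)<2d_\alpha\}.$$
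For a label without a phase, put $S_\alpha=U_\alpha$. Set
$$\Phi_\sigma=\bigcup_{\sigma_\alpha=\sigma}\Big(S_\alpha\setminus\bigcup_{\beta\succ\alpha}O_\beta\Big).$$
The sets $\Phi_+$ and $\Phi_-$ are closed by local finiteness. They are disjoint because $S_\beta\subset O_\beta$.

### 3.4 Step D: Controller

Take a smooth $\psi:\mathbb R^n\to[-1,1]$ equal to $\pm1$ on $\Phi_\pm$, and a smooth $\tilde M$ with $M<\tilde M<M+2$. The controller is
$$v=k(Z)=\tilde M(Z)\psi(Z).\tag{12}$$
It does not depend on $A$.

For output feedback, use the high-gain differentiator
$$\dot{\hat z}_i=\hat z_{i+1}+l_i\mu^{-i}(z_1-\hat z_1),\qquad \hat z_{n+1}=0,\qquad v=k(\hat Z),\tag{13}$$
where $x^n+l_1x^{n-1}+\dots+l_n$ is Hurwitz.

## 4 Interleaved Manifold Theorems

### 4.1 Lemmas

**Lemma 1.** For all $n\ge2$ and $\gamma\ge1$, there are a $\gamma$-body $C$ and a finite $c$ with $C_*\subset D_cC$. Moreover:

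(i) for every $\eta>0$ there is $\gamma_0(n,\eta)>1$ such that $c=1+\eta$ is possible whenever $\gamma\le\gamma_0$;

(ii) for $n=2$, the value $c=18\sqrt\gamma$ is possible.

**Proof:** See Appendix A. ∎

**Lemma 2.** There is a continuous $\bar h:\mathbb R^n\to(0,\tau/2]$ with the following properties. Let $|w|\le\bar w(Z)$ and $0<h\le\bar h(Z(t))$. Then the path on $[t,t+h]$ has length at most $\epsilon/2$.

Suppose also that $A\in[1,\infty]$ and $r=W_A(Z(t))\ge0$. Put
$$\zeta=L_A(r)^{-1}Z(t),\qquad\omega=\frac{z_n(t+h)-z_n(t)}{a(r)h}.$$
If
$$\pm\omega\ge\lambda^{-5}\text{ whenever }\zeta\text{ is interior to }\hat\Sigma_\pm\text{ in }\partial C,\tag{14}$$
then $W_A(Z(t+h))\le r-h$.

**Proof:** See Appendix B. ∎

**Lemma 3.** Let $A\in[1,\infty]$, and suppose that almost everywhere
$$|w|\le\min\{\gamma A,\bar w(Z)\},\qquad \pm w\ge\min\{A,\lambda B(Z)\}\ \text{ when }Z\in\Phi_\pm.\tag{15}$$
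Let $a=\min\{A,B(Z(t))\}$ and $(Z(t),a)\in E_\sigma$. Then there is a retained label $\alpha$ with $Z(t)\in U_\alpha$ and
$$\sigma\big(z_n(t+h_\alpha)-z_n(t)\big)\ge\lambda^{-5}ah_\alpha.$$

**Proof:** See Appendix C. ∎

### 4.2 State Feedback Under Input Constraints

**Theorem 1.** Let $n\ge2$ and $\gamma\ge1$, and let $c$ be any constant supplied by Lemma 1. For every $\Lambda,\epsilon,\tau$, the smooth static feedback (12) has the following property. Under Assumptions 1 and 2, for every $A\in[1,\infty]$, every solution is bounded and satisfies
$$t_\epsilon\le c\,T_A^*(Z(0))+\tau.$$
In particular, $c=1+\eta$ is achievable when $\gamma\le\gamma_0(n,\eta)$, and $t_\epsilon\le\tau$ when there are no input limits.

**Proof:** See Appendix D. ∎

### 4.3 Output Feedback Under Input Constraints

**Theorem 2.** In the setting of Theorem 1, let $R,\bar A<\infty$. There is $\bar\mu>0$ such that, for $0<\mu<\bar\mu$, the controller (13) gives $t_\epsilon\le cT_A^*(Z(0))+2\tau$ whenever $A\le\bar A$ and $\|Z(0)\|,\|\hat Z(0)\|\le R$.

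**Proof:** See Appendix E. ∎

### 4.4 Lower Bounds for Varying Constraints

**Theorem 3.** Let $n\ge2$, $G=1$, $F=0$ and $\bar u=-\underline u=U(t)$. Let $\epsilon,\tau>0$ be arbitrary.

(i) Every deterministic causal controller that is $c$-competitive on these plants, for the ratio $\gamma$, has
$$c\ge\gamma^{1/4}/T_1^*(e_{n-1}).$$
This holds even if it measures $Z$ and the past of $U$.

(ii) Suppose a continuous static law achieves $t_\epsilon\le\tau$ from every state when there are no limits. Then it has an unbounded solution for some piecewise constant $U:[0,\infty)\to[1,\infty)$, not necessarily bounded above.

**Proof:** See Appendix F. ∎

Thus the bound on variation in Assumption 2 cannot be dropped from Theorem 1.

## 5 Second-order Systems Control

### 5.1 The Exact Order of the Best Factor

**Corollary 1.** For $n=2$, under Assumptions 1 and 2, the infimum $c_*$ of the factors achievable by continuous static laws satisfies
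$$\sqrt\gamma/4\le c_*\le18\sqrt\gamma.$$

**Proof:** The upper bound follows from Theorem 1 and Lemma 1(ii).

For the lower bound, take a $c$-competitive law. From $|z_1|=R$ and $|z_2|\le\epsilon$, with $U=\gamma$, it settles within $t_1=(2c+o(1))\sqrt{R/\gamma}$ as $R\to\infty$. Apply the cycle of Appendix F. It gives either an unbounded solution or a state with $|z_2|=\epsilon$ and
$$|z_1|\ge\Big(\frac{\gamma}{8c^2}-1-o(1)\Big)R.$$
If $c<\sqrt\gamma/4$, repetition produces an unbounded solution with $U(t)\in\{1,\gamma\}$. This contradicts (2) for $A=1$. ∎

### 5.2 Slow Recovery on a Single Manifold

**Theorem 4.** Apply FAMCC under Assumption 3 to $\ddot z_1=u$ with limits $\pm1$. There is $c_0>0$ such that, for all large $R$, every solution from $(R,0)$ has
$$t_\epsilon\ge c_0R^{3/2-1/(2q_1)}.$$

**Proof:** By (3), there is $K$ such that $u=-\operatorname{sign}z_1$ whenever $t\ge T_s$ and $|z_1|^{q_1}\ge K(1+|z_2|)$.

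Let $V=z_2^2/2+|z_1|$. On $[0,T_s]$ one has $V=R+O(1)$. If $t_\epsilon<\infty$, there is a subinterval of $[T_s,t_\epsilon]$ on which $V$ passes from $3R/4$ to $R/2$ while staying between these values. On it, $\dot V=0$ outside the strip
$$|z_1|\le b,\qquad b=\big(K(1+\sqrt{2R})\big)^{1/q_1}.$$

Inside the strip, $z_2^2\ge R-2b\ge R/4$, so $z_1$ is monotone during each visit. Since $|\dot V|\le2|z_2|$, a visit lowers $V$ by at most $4b$. At least $R/(16b)$ visits are therefore needed. Consecutive visits are separated by a parabolic arc of duration at least $\sqrt R$. ∎

**Remark 2.** From the same state, (12) can settle within $2(1+\eta)\sqrt R+\tau$. The exponent in Theorem 4 increases with $q_1$, the parameter that accelerates large errors along the manifold.

## 6 High-order Systems Control

Consider the strict-feedback plant
$$\dot x=(N-\delta I)x+e_nu,\qquad z_1=x_1,\qquad |u|\le1,\tag{16}$$
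with zero reference. For $\delta>0$ it is exponentially stable, hence input-to-state stable, and it satisfies Assumptions 2–7 of [1].

**Theorem 5.** Let $n\ge3$ and $\epsilon>0$, and fix a state feedback FAMCC satisfying Assumption 3. There are an initial state $x^0$ and $\delta_0>0$ with the following property. For every $\delta\in[0,\delta_0]$, every solution of (16) from $x^0$ has arbitrarily large times at which the actuator is saturated and $|z_1|>\epsilon$. For $\delta=0$, these solutions are unbounded.

**Proof:** *Step 1: At large scale the controller is a relay.* Let $x=D_T\xi$ with $\delta T\le1$, where $\xi$ ranges over a compact set on which $\xi_1\ne0$. As $T\to\infty$, one has $|z_1|\asymp T^n$ and $z_i=O(T^{n+1-i})$.

Put $m_1=n$ and $m_{i+1}=q_im_i$. Assumption 3 and the chain rule give, by induction,
$$s_i\operatorname{sign}z_1\asymp T^{m_i},\qquad s_i^{(l)}=O(T^{m_i-l})\quad(l\le n-i).$$
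Indeed, the $l$th derivative of $h_{mi}(s_i)$ is $O(T^{q_im_i-l})$, and $\dot s_i$ is of lower order than $h_{mi}(s_i)$. Hence $u=-\operatorname{sign}\xi_1$ for $t\ge T_s$ and large $T$, uniformly on the compact set.

*Step 2: The limiting return map.* Let
$$\mathcal K=\Big\{\xi:\xi_1=0,\ \xi_n=1,\ \tfrac1{2\cdot n!}\le\xi_i\le3\ \ (1<i<n)\Big\}.$$
Suppose $x(t_0)\in\pm D_T\mathcal K$ and $d=\delta T\le1$. Then $\xi(t)=\pm D_T^{-1}x(t_0+Tt)$ solves (16) with damping $d$.

Along any sequence with $T\to\infty$, a subsequence of these trajectories converges locally uniformly, and $d$ converges in $[0,1]$. The limit has $\dot\xi_1(0)>0$. By Step 1, its input is $-1$ until the first positive zero $t_1$ of $\xi_1$. On that interval, $e^{dt}\xi_{l+1}=(\Pi-Q)^{(l)}$, where
$$\Pi(t)=\sum_{l=1}^{n-1}\xi_{l+1}(0)\frac{t^l}{l!},\qquad Q(t)=\sum_{l\ge n}d^{\,l-n}\frac{t^l}{l!}.$$
Thus $t_1$ is finite and $\Pi(t_1)=Q(t_1)$. All coefficients are nonnegative, so comparing degrees gives
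$$0\le\Pi^{(l)}(t_1)\le\tfrac{n-l}{n}\,Q^{(l)}(t_1)\qquad(1\le l<n).$$
Consequently,
$$\tfrac ln J_{n-l}\le-\xi_{l+1}(t_1)\le J_{n-l},\qquad J_i=\int_0^{t_1}e^{-dt}\frac{t^{i-1}}{(i-1)!}\,\mathrm dt.$$

Now $J_1^i/i!\le J_i\le J_1^i$. The first inequality uses $t\ge\int_0^te^{-dy}\mathrm dy$. The second compares integration over a simplex with integration over the enclosing cube.

Put $\varrho=-\xi_n(t_1)\in[\frac{n-1}nJ_1,J_1]$. The middle coordinates of $-D_\varrho^{-1}\xi(t_1)$ then lie in $[1/n!,\mathrm e]$, strictly inside the bounds defining $\mathcal K$.

Also, $t_1^{n-1}/(n-1)!\le\Pi(t_1)\le e^{dt_1}t_1^n/n!$, so $t_1e^{dt_1}\ge n\ge3$. This gives $t_1>1$ and $\varrho\ge\frac23(1-1/\mathrm e)>\frac13$. If $d=0$, it gives $\varrho\ge n-1\ge2$.

*Step 3: Iteration.* The zero at $t_1$ is transversal, so it persists for nearby trajectories. A subsequence argument now gives $T_0$ and $d_0\in(0,1]$ such that, for $T\ge T_0$ and $\delta T\le1$:

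- every solution passes from $\pm D_T\mathcal K$ to $\mp D_{T'}\mathcal K$ after a time greater than $T/2$;
- at time $T/2$ into this passage, the actuator is saturated and $|z_1|>\epsilon$;
- $T'\ge T/3$, and $T'\ge3T/2$ if $\delta T\le d_0$.

The inequality $\delta|x_n|\le1$ is invariant under (16), so $\delta T'\le1$.

Take $x^0\in D_{T_0}\mathcal K$ and $\delta_0=d_0/(3T_0)$. If $\delta T\le d_0$, the scale grows. Otherwise $T>3T_0$, so $T'>T_0$. The passages therefore repeat forever. For $\delta=0$, their scales grow geometrically. ∎

**Remark 3.** The recovery statements of [1] are conditional on leaving saturation. Theorem 5 shows that a final exit need not occur, even though for $\delta>0$ the input $u=0$ would make the error converge to zero.

## 7 Conclusion

### 7.1 Characteristics of the Method

(i) For integrator chains with constant symmetric limits above a known floor, an error-driven law can be fixed-time without saturation and nearly time-optimal with it.

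(ii) Under Assumptions 1 and 2, the best multiplicative loss is bounded in terms of $n$ and the variation $\gamma$, however large the unknown level is. It necessarily diverges as $\gamma\to\infty$.

(iii) No tuning of the single-manifold controllers covered by Assumption 3 achieves a finite factor.

### 7.2 Extensions of the Method

(i) The feedback (12) shows what is achievable, but it is not a low-complexity design. Its stripes can be extremely thin, and no quantitative noise margin or input-rate bound is proved.

(ii) For $n\ge3$, the best factor is finite and at least of order $\gamma^{1/4}$. Its exact growth remains open.

## Appendix A: Proof of Lemma 1

Two observations will be used.

First, suppose $C$ satisfies (C1), (C3) and, for some $\rho>0$,
$$\nu\cdot(N+\rho H)\zeta<|\nu_n|.\tag{17}$$
Then $D_\rho C$ is a $\gamma$-body, by the identities of Section 2.1.

Second, for a polytope satisfying (C3), it suffices to check (C1) and (17) for the gradients of active constraints. Every normal is a nonnegative combination of these gradients. Their last components cannot have opposite signs, since $\Sigma_+\cap\Sigma_-=\emptyset$.

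*Existence.* For small $\theta>0$, put $y_j=\theta^{-(j+\dots+n)}z_j$. Define linear forms $\ell_{il}$, for $1\le i\le l\le n$, by
$$\ell_{ii}=y_i,\qquad\ell_{i,l+1}(Z)=(1+\theta)\ell_{il}(Z)+\theta^l\ell_{il}(NZ).$$
Since $y_j(NZ)=\theta^{-j}y_{j+1}(Z)$ for $j<n$, induction gives
$$\ell_{il}=y_l+\sum_{j=i}^{l-1}(1+O(\theta))y_j.$$
Let $C=\{|\ell_{il}|\le1\text{ for all }i\le l\}$. It lies in the cube $|y_j|\le1$. The set $\Sigma_-$ is the union of the faces $\ell_{in}=1$, and $\Sigma_+=-\Sigma_-$.

Take any limit, as $\theta\to0$, of the $y$-coordinates of points on the face $\ell_{il}=1$. It has $y_i+\dots+y_l=1$, and all sums of consecutive coordinates are at most one. Hence all initial and final partial sums of $(y_i,\dots,y_l)$ are nonnegative. The corresponding limit of $\ell_{il}(HZ)$ is
$$n+1-l+\sum_{j=i}^{l-1}(y_i+\dots+y_j)\ge1.$$
So the inequality in (C1) holds on every face for small $\theta$.

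For $l=n$, the final partial sums show that the last nonzero coordinate of the limit is positive. For limits from $\Sigma_+$, it is negative. Suppose (C3) failed along a sequence $\theta\to0$. The maps $bD_T$ have the same matrices in the $y$-coordinates, where $\partial C$ is uniformly bounded and bounded away from zero. A subsequence of these maps would converge to a positive diagonal matrix that reverses the sign of a last nonzero coordinate. This is impossible, so (C3) holds for small $\theta$.

On a face $\ell_{il}=1$ with $l<n$,
$$\theta^l\ell_{il}(NZ)=\ell_{i,l+1}(Z)-1-\theta\le-\theta.$$
For $l=n$, one has $\theta^n\ell_{in}(NZ)=O(\theta)$, while the gradient has $\theta^n\nu_n=1$. Thus $\nu\cdot N\zeta<|\nu_n|$ on every face for small $\theta$. By compactness, (17) holds for some $\rho>0$.

The resulting $\gamma$-body contains a neighborhood of zero, so its image under some $D_c$ contains $C_*$.

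*Part (i).* One has $C_*=\{-\int_0^1e^{-Nt}e_nw(t)\,\mathrm dt:|w|\le1\}$. For $\nu\ne0$, the polynomial $\nu\cdot e^{-Nt}e_n$ is nonzero. Hence $\nu$ has a unique maximizer $\zeta_*$ on $C_*$, and this point is steered to zero in unit time by a piecewise constant input.

Both $D_{1-t}\zeta_*$ and $D_{1-t}^{-1}Z(t)$ lie in $C_*$, where $Z(t)$ is the steered trajectory. Differentiating at $t=0$ gives
$$\nu\cdot H\zeta_*\ge0,\qquad\nu\cdot(N+H)\zeta_*\le|\nu_n|.\tag{18}$$

Let $C'$ be a $1$-body, and put $C=(1-\theta)C_*+\theta C'$ with $0<\theta<1$. Write $\zeta\in\partial C$ as $(1-\theta)\zeta_*+\theta\zeta'$. Every normal at $\zeta$ is a normal at both $\zeta_*$ and $\zeta'$. Thus (18) gives (C1) and (C2).

Uniqueness of $\zeta_*$ makes the decomposition unique, and hence continuous by compactness. The map $\zeta\mapsto\zeta'$ therefore sends $\Sigma_\pm(C)$ into $\Sigma_\pm(C')$, so $\Sigma_+(C)$ and $\Sigma_-(C)$ are disjoint. By (C1), each orbit $T\mapsto D_T\zeta$ meets $\partial C$ once. This proves (C3) for $\gamma=1$. Compactness extends it to some $\gamma_0>1$.

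The support function of $D_TC_*$ is $\int_0^T|\nu\cdot e^{-Nt}e_n|\,\mathrm dt$, which is strictly increasing in $T$. So, for small $\theta$,
$$C_*\subset(1-\theta)D_{1+\eta}C_*\subset D_{1+\eta}C.$$

*Part (ii).* Put $y=2Z$, $\theta=1/(2\sqrt\gamma)$ and $\rho=\theta/3$. Take the hexagon
$$C=\{|y_1|\le1,\ |y_2|\le1,\ |(1+\theta)y_1+y_2|\le1\}.$$
Up to symmetry, its faces satisfy the following bounds, which give the inequalities in (C1) and (17).

| Face | $\nu\cdot N\zeta$ | $\nu\cdot H\zeta$ | $\nu_2$ |
|---|---|---|---|
| $y_1=1$ | $\le-\theta$ | $2$ | $0$ |
| $y_2=1$ | $0$ | $1$ | $2$ |
| $(1+\theta)y_1+y_2=1$ | $\le3/2$ | in $[1,5/2]$ | $2$ |

The map $bD_T$ preserves coordinate signs and multiplies $y_2^2/|y_1|$ by $b$. The sets $\Sigma_\pm$ share only the sign patterns with $y_1y_2<0$. For $y_1>0>y_2$, this ratio is at most $\theta^2$ on $\Sigma_-$ and at least one on $\Sigma_+$. Since $\theta^{-2}>\gamma$, symmetry gives (C3).

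Finally, $C_*\subset\{|z_1|\le\frac12,\ |z_2|\le1\}\subset D_3C$. The body $D_\rho C$ therefore allows $c=3/\rho=18\sqrt\gamma$.

## Appendix B: Proof of Lemma 2

Restrict $Z(t)$ to a compact set, with $r\ge0$. By (7), $a(r)$ lies in a fixed compact subset of $[1,\infty)$. Since $Z(t)=a(r)D_{T(r)}\zeta$ is bounded and bounded away from zero, $T(r)$ lies in a fixed compact subset of $(0,\infty)$. For small $h$, the number $\omega$ is bounded. All these bounds are independent of $A$.

Uniformly,
$$Z(t+h)=Z(t)+h\big(NZ(t)+a(r)\omega e_n\big)+O(h^2),$$
$$L_A(r-h)^{-1}L_A(r)=I+\frac h{T(r)}\bar P+O(h^2),$$
where $\bar P$ is a convex combination of $P$ and $H$. Hence
$$L_A(r-h)^{-1}Z(t+h)=\zeta+\frac h{T(r)}f+O(h^2),\qquad f=N\zeta+\bar P\zeta+\omega e_n.\tag{19}$$

By (14), every normal at $\zeta$ satisfies $\nu_n\omega\le-\lambda^{-5}|\nu_n|$. With (4) and (6), this gives $\nu\cdot f<0$. The gauge thus has a negative directional derivative along $f$.

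The triples $(\zeta,\omega,\bar P)$ satisfying (14) and the bound on $\omega$ form a compact set. The quotient $(|\zeta+yf|_C-1)/y$ is continuous in the triple and, by convexity, nondecreasing in $y>0$. A finite cover shows that it is below one negative constant for all triples and all small $y$. Since the gauge is Lipschitz, the point (19) lies in $C$ for all small $h$. This means $W_A(Z(t+h))\le r-h$.

The path-length bound also holds for small $h$, uniformly on compact sets. Choose a positive continuous $\bar h\le\tau/2$ below the thresholds obtained on successive closed shells.

## Appendix C: Proof of Lemma 3

Choose $j$ with $\lambda^j\le a<\lambda^{j+1}$. Choose a retained label $\alpha$ of type $(j,\sigma)$ with $\|Z(t)-Z^\alpha\|<\rho_\alpha/2$.

During the window $[t,t+h_\alpha]$, the trajectory stays in $U_\alpha$, where $\lambda B\ge B(Z(t))$. By (15), $\sigma w\ge a$ whenever it is in $\Phi_\sigma$. If $\alpha$ has no phase, then $U_\alpha\subset\Phi_\sigma$ and the claim follows. Otherwise, (9) gives
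$$\dot\phi_\alpha\ge g_\alpha\quad\text{whenever }Z\in\Phi_\sigma.\tag{20}$$

*Higher stripes are crossed quickly.* Suppose $\beta\succ\alpha$. The two balls meet, so by (10),
$$\lambda^2B(Z(t))\ge B(Z^\beta)\ge\lambda^{j+5}.$$
Thus $B(Z(t))>a$. It follows that $a=A$ and $|w|\le\gamma\lambda^{j+1}$.

If the trajectory meets $O_\beta$ during the window, it stays within $3\rho_\beta$ of $Z^\beta$ throughout the window. By (9) and (10),
$$\dot\phi_\beta\le\gamma\lambda^{j+1}-\gamma\lambda^{j+2}\le-g_\alpha.$$
In a subinterval of length $y$, it meets at most $K_\alpha y/p_\beta+2$ stripes of $O_\beta$. It spends at most $4d_\beta/g_\alpha$ in each.

*The plant's own stripes cannot be crossed downward.* Consider a subinterval of length $y$ spent in $S_\alpha$. Let $y'$ be the time within it spent in $\bigcup_{\beta\succ\alpha}O_\beta$. By (20), the preceding estimate and (11), the increment of $\phi_\alpha$ is at least
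$$g_\alpha y-(g_\alpha+K_\alpha)y'\ge-d_\alpha.$$
So $\phi_\alpha$ cannot descend through an interval $[lp_\alpha-d_\alpha,lp_\alpha+d_\alpha]$ with $l\in\mathbb Z$. Every interval of length $2p_\alpha$ contains one of these. Over the whole window, $\phi_\alpha$ therefore falls by at most $2p_\alpha$.

Integrating (9) gives
$$\sigma\big(z_n(t+h_\alpha)-z_n(t)\big)\ge\lambda^{j-3}h_\alpha-2p_\alpha=\lambda^{j-4}h_\alpha\ge\lambda^{-5}ah_\alpha.$$

## Appendix D: Proof of Theorem 1

Only the following properties of the command are used:
$$|v|<M(Z)+2,\qquad\pm v>M(Z)\ \text{ on }\Phi_\pm.\tag{21}$$
Since $|u|\le|v|$, Assumptions 1 and 2 give $|w|\le\min\{\gamma A,\bar w\}$. On $\Phi_+$,
$$w=\min\{G\bar u+F,\ Gv+F\}\ge\min\{A,\ M/\Lambda-\Lambda\}=\min\{A,\lambda B\}.$$
The case of $\Phi_-$ is symmetric. Thus (15) holds.

Suppose $r=W_A(Z(t))\ge0$, and let $\zeta=L_A(r)^{-1}Z(t)$. If $\zeta\in\hat\Sigma_\sigma$, then $(Z(t),a(r))\in E_\sigma$ by (7), and Lemma 3 gives (14) with $h=h_\alpha$. If $\zeta$ lies in neither set, (14) is vacuous, and we take $h=\bar h(Z(t))$. In both cases Lemma 2 yields
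$$W_A(Z(t+h))\le W_A(Z(t))-h.\tag{22}$$

If $Z(0)\notin C_0$, concatenate these windows. Their endpoints stay in the compact initial sublevel set of $W_A$, and the trajectory stays within $\epsilon/2$ of that set. By local finiteness, the window lengths are bounded below there. Hence $C_0$ is reached after finitely many windows, by time
$$W_A(Z(0))+\tau/2\le cT_A^*(Z(0))+\tau.$$

By (22), a window starting on $\partial C_0$ ends inside $C_0$, and its path has length at most $\epsilon/2$. Every excursion from $C_0$ is contained in such a window. Therefore $\|Z\|\le\epsilon$ from the first visit to $C_0$ onward.

## Appendix E: Proof of Theorem 2

Whatever the command, $|w|\le\gamma\bar A$. The scaled errors $(z_i-\hat z_i)/\mu^{n-i}$ obey a linear system with input $w$ whose matrix is $1/\mu$ times a fixed Hurwitz matrix. Hence, for $\mu\le1$,
$$\|Z(t)-\hat Z(t)\|\le K\big(\mu^{1-n}e^{-t/(K\mu)}+\mu\big),$$
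with $K$ uniform over the stated plants and initial states.

By uniform continuity of $T_1^*$ on compact sets, choose $t_0\in(0,\tau/2]$ so that always $cT_A^*(Z(t_0))\le cT_A^*(Z(0))+\tau/2$. The closed $\epsilon$-neighborhoods of the sets $\{W_A\le\max(0,W_A(Z(t_0)))\}$ all lie in one compact set.

On that set, $k$ satisfies (21) with a uniform margin. For small $\mu$, the command $k(\hat Z)$ therefore satisfies (21) whenever $t\ge t_0$ and $Z$ lies in the set. The windows of Appendix D never leave it, so that proof applies from time $t_0$.

## Appendix F: Proof of Theorem 3

*A cycle.* Start with $z_{n-1}=R$ and $|z_n|\le\epsilon$; the case $z_{n-1}=-R$ is analogous. Suppose that, under some constant limit, the solution satisfies $\|Z(t_1)\|\le\epsilon$. Put $b=(R-\epsilon)/t_1$, and assume $b>\epsilon$.

Apply the mean value theorem after the last time in $[0,t_1]$ at which $z_{n-1}=R$. It gives an instant at which $z_{n-1}\le R$ and $z_n\le-b$. Change the limit to $U=1$ at that instant. By causality, the earlier trajectory is unaffected.

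It now takes at least time $b-\epsilon$ for $z_n$ to reach $-\epsilon$. If it never does, then $z_{n-1}\to-\infty$. Otherwise, when it first does,
$$z_{n-1}\le R-(b^2-\epsilon^2)/2.\tag{23}$$

*Part (i).* Put $t_*=T_1^*(e_{n-1})$, so that $T_A^*(Re_{n-1})=t_*\sqrt{R/A}$. Start at $Re_{n-1}$ with $U=\gamma$. Inequality (2) for $A=\gamma$ allows $t_1=ct_*\sqrt{R/\gamma}+\tau$.

The switched limit satisfies Assumption 2 with $A=1$. Hence
$$\frac{R-\epsilon}{ct_*\sqrt{R/\gamma}+\tau}-\epsilon\le ct_*\sqrt R+\tau.$$
Letting $R\to\infty$ gives $c^2t_*^2\ge\sqrt\gamma$.

*Part (ii).* Take $t_1=\tau$. In the first stage of the cycle, use a finite limit $U\ge1$ exceeding the magnitude of all commands on the unconstrained trajectory over $[0,\tau]$.

For large $R$, either the solution is already unbounded, or (23) ends the cycle with $|z_n|=\epsilon$ and $|z_{n-1}|\ge2R$. The law is static, so the cycle can be repeated. Each cycle lasts at least $b-\epsilon\ge1$, so the switching times do not accumulate. The resulting solution is unbounded.

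## References

[1] D. Mu, C. Hua, Y. Li, J. Chen, and R. Wei, "Fully actuated manifold constraint based output feedback control for input-constrained uncertain nonlinear systems," arXiv:2605.21439, 2026.

[2] T. Berger, "Input-constrained funnel control of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[3] P. S. Trakas and C. P. Bechlioulis, "Output feedback adaptive performance control," arXiv:2608.15758, 2026.

[4] J. Ni, X. Huang, G. A. Rovithakis, and Y. Yan, "Low-complexity control under input saturation and performance constraints: A bidirectional modification scheme," arXiv:2609.00827, 2026.

[5] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Syst. Control Lett.*, vol. 18, pp. 165–171, 1992.

[6] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, pp. 2106–2110, 2012.

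[7] Ö. Bingöl, "From asymptotic to designer-assigned-time control: A review of stability notions, design mechanisms, and controller architectures," arXiv:2610.11964, 2026.

[8] Q. Xie and B. Zhou, "Semi-global exact prescribed-time stabilization of linear systems by bounded linear time-varying feedback," arXiv:2609.07281, 2026.

[9] N. Roy Chowdhury and V. Sarangan, "Fixed-time voltage regulation in distribution networks with impedance awareness," arXiv:2610.01449, 2026.

[10] F. Ancona and A. Bressan, "Nearly time optimal stabilizing patchy feedbacks," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 24, 2007.

[11] G. Bartolini, A. Ferrara, and E. Usai, "Output tracking control of uncertain nonlinear second-order systems," *Automatica*, vol. 33, 1997.

[12] A. T. Fuller, "In-the-large stability of relay and saturating control systems with linear controllers," *Int. J. Control*, vol. 10, pp. 457–480, 1969.

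[13] H. J. Sussmann and Y. Yang, "On the stabilizability of multiple integrators by means of bounded feedback controls," *Proc. 30th IEEE Conf. Decision and Control*, pp. 70–72, 1991.

[14] B. Ho-Mock-Qai and W. P. Dayawansa, "Simultaneous stabilization of linear and nonlinear systems by means of nonlinear state feedback," *SIAM J. Control Optim.*, vol. 37, 1999.

[15] V. I. Korobov, "A general approach to the solution of the bounded control synthesis problem in a controllability problem," *Mat. Sbornik*, vol. 109, 1979.

[16] A. Polyakov, D. Efimov, and W. Perruquetti, "Finite-time and fixed-time stabilization: Implicit Lyapunov function approach," *Automatica*, vol. 51, 2015.

[17] W. Xiao and C. Belta, "High-order control barrier functions," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[18] A. N. Atassi and H. K. Khalil, "A separation principle for the stabilization of a class of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 44, 1999.
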